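\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\var}{\textnormal{var}}

\title{A short proof of finite sample deviation and variance bounds\\
for first order autoregressive processes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Gonz\'alez and Rojas bounded the deviation probability and the variance of the
least squares estimator for stable and for unstable Gaussian AR(1) processes.
Their proofs use decoupling theory, followed by Szeg\H{o}'s theorem in one regime
and by tridiagonal determinants in the other. We prove all four bounds from first
principles, under the same hypotheses and with the same or better constants. The
Cauchy--Schwarz inequality and two linear updates of a one-dimensional Gaussian
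density reduce both regimes to a single scalar identity. No matrix, determinant or
limit theorem appears.
\end{abstract}

\section{Introduction}
\label{sec:intro}

The first order autoregressive process, or AR(1) process, is the simplest model in
which a parameter must be learned from dependent data. It is therefore a standard
test case for finite-time system identification, where one asks how accurate least
squares is after $N$ samples and how the answer depends on the pole of the system.

Gonz\'alez and Rojas \cite{GR} gave explicit answers in two theorems, one for
stable and one for unstable poles. Each theorem contains a deviation bound and a
variance bound. The statements involve nothing beyond the roots of a quadratic,
but the proofs draw on several substantial theories, and the two regimes are
handled by different methods. The purpose of this note is to give one elementary
argument for both. Specifically:

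\begin{itemize}
\item We bound each tail of the estimation error by $D_{N-1}^{-1/4}$, where
$\{D_k\}$ obeys a linear recursion. This holds for every real pole and every
initial variance.
\item We read both theorems of \cite{GR} off one identity for $\{D_k\}$. The
stable case, for which \cite{GR} needs Toeplitz theory, reduces to an inequality
for $D_1$.
\item As a by-product, we show that the variance for an unstable pole $a_0$ is
$|a_0|^{-N}$ up to polynomial factors in $N$. The bound of \cite{GR} decays as
$|a_0|^{-2N/5}$.
\end{itemize}

Section~\ref{sec:prior} compares the argument with earlier ones, and
Section~\ref{sec:problem} fixes notation. The complete proof occupies
Sections~\ref{sec:prelim}--\ref{sec:unstable}. Section~\ref{sec:tight} states the
by-product, and Section~\ref{sec:conclusions} concludes.

\section{Relation to prior work}
\label{sec:prior}

The only earlier proof of the two theorems that we know is the one in \cite{GR}.
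It first uses a decoupling inequality of de la Pe\~na \cite{dlP} to bound the tail
by the square root of a Laplace transform of $\sum y_t^2$, and writes this
transform through a determinant. In the stable case, the determinant is estimated
by monotonicity of prediction errors, Szeg\H{o}'s theorem and a spectral
factorization. In the unstable case, it is computed by inverting the covariance
matrix, removing a rank-one perturbation and diagonalizing a recursion for
continuants.

Both halves of this plan have other precedents. The reduction to a Laplace
transform is the case $p=2$ of Bercu and Touati \cite[Eq.~(4.6)]{BT}, whose method
goes back to \cite{dlP}. Our Cauchy--Schwarz step is their argument. The transform
itself is also known. White \cite{White} obtained it from a determinant, and
Kleptsyna, Le Breton and Viot \cite[Example~4.1]{KLV} obtained it from a filtering
theorem for general Gaussian sequences; see also \cite{KLY}. Our induction is a
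scalar version of the filtering idea. Writing the variance as a ratio is the
classical way to linearize a Riccati equation, and here it makes the general
theorem unnecessary.

In a related direction, Tian and Kostina \cite{TK}, refining Rantzer
\cite{Rantzer}, evaluate a Chernoff bound for $a_0>1$ by a nonlinear backward
recursion. Their error exponents are better than those of \cite{GR}, but their
finite-sample bound is an optimization over a free parameter rather than a closed
form.

What we add is the short, self-contained route, and in particular the observation
that identity \eqref{key} below gives every estimate needed in both regimes. To
pass from tails to variances we keep the change of variable and the splitting of
the integral used in \cite{GR}. We show that any splitting point is admissible, so
the analysis of that point in \cite[Fact~4]{GR} can be dropped. None of the works
above is invoked in our proofs.

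\section{Problem formulation}
\label{sec:problem}

Let $y_t=a_0y_{t-1}+e_t$, where the $e_t$ are independent
$\mathcal{N}(0,\sigma^2)$ variables. For $N\ge2$, the least squares estimate
$\hat a_N=\sum_{t=2}^N y_ty_{t-1}\big/\sum_{t=1}^{N-1}y_t^2$ has error
\[
\hat a_N-a_0=\frac MS,\qquad M:=\sum_{t=2}^N e_ty_{t-1},\qquad
S:=\sum_{t=1}^{N-1}y_t^2 .
\]
This ratio is scale invariant, so we take $\sigma=1$. We assume that
$y_1\sim\mathcal N(0,v)$, with $v>0$, is independent of $e_2,e_3,\dots$. A
stationary process with $|a_0|<1$ has $v=1/(1-a_0^2)$, and a process started at
$y_0=0$ has $v=1$.

As in \cite{GR}, ``variance'' means the mean squared error
\begin{equation}
\label{vardef}
\var\{\hat a_N\}:=\E[(\hat a_N-a_0)^2]
=\int_0^\infty \PP\big(|\hat a_N-a_0|>\sqrt x\big)\,dx .
\end{equation}
The law of the error is not symmetric in general, since the estimator is biased
\cite{LP}. We therefore treat both tails: a statement containing $\pm$ holds for
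each choice of sign.

\section{Preliminaries: a linear recursion}
\label{sec:prelim}

Fix $\varepsilon>0$, and define positive numbers by $D_0=1$, $V_0=v$ and
\begin{equation}
\label{rec}
D_{k+1}=D_k+\varepsilon^2V_k,\qquad V_{k+1}=D_{k+1}+a_0^2V_k .
\end{equation}

\begin{proposition}
\label{prop:main}
For every real $a_0$ and every $N\ge2$,
\[
\PP\big(\pm(\hat a_N-a_0)>\varepsilon\big)
\le\sqrt{\E\big[e^{-\varepsilon^2S/2}\big]}=D_{N-1}^{-1/4}.
\]
\end{proposition}

\begin{proof}
Put
\[
W_k:=\exp\Big\{-\frac{\varepsilon^2}{2}\sum_{t=1}^k y_t^2\Big\},\qquad
L:=\prod_{t=2}^N\exp\Big\{\pm\varepsilon e_ty_{t-1}
-\frac{\varepsilon^2}{2}y_{t-1}^2\Big\}.
\]
The $t$-th factor of $L$ has conditional mean one given $y_1,\dots,y_{t-1}$, so
$\E[L]=1$. On the event in question,
$LW_{N-1}=e^{\varepsilon(\pm M-\varepsilon S)}>1$. By the Cauchy--Schwarz
inequality, its probability is thus at most
$\E[\sqrt{LW_{N-1}}]\le\sqrt{\E[W_{N-1}]}$.

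It remains to show that $\E[W_k]=D_k^{-1/2}$. For $D,V>0$, the function
\[
g_{D,V}(y):=(2\pi V)^{-1/2}\,e^{-Dy^2/(2V)}
\]
is $D^{-1/2}$ times the $\mathcal N(0,V/D)$ density. So it suffices to prove that
\emph{under the finite measure $W_k\,d\PP$, the variable $y_{k+1}$ has density
$g_{D_k,V_k}$}, and then to compare total masses.

For $k=0$ this is the assumption on $y_1$. If it holds for $k$, then under
$W_{k+1}\,d\PP$ the density of $y_{k+1}$ is
\[
e^{-\varepsilon^2y^2/2}\,g_{D_k,V_k}(y)=g_{D_{k+1},V_k}(y).
\]
Now $e_{k+2}$ is independent of $(W_{k+1},y_{k+1})$. Hence
$y_{k+2}=a_0y_{k+1}+e_{k+2}$ has a centered Gaussian density with the same mass
$D_{k+1}^{-1/2}$ and with variance $a_0^2V_k/D_{k+1}+1=V_{k+1}/D_{k+1}$. This
density is $g_{D_{k+1},V_{k+1}}$.
\end{proof}

To solve the recursion, let
\[
\lambda_{1,2}:=\frac{1+a_0^2+\varepsilon^2}{2}
\mp\frac{\sqrt{(1+a_0^2+\varepsilon^2)^2-4a_0^2}}{2}
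\]
be the roots of $z^2-(1+a_0^2+\varepsilon^2)z+a_0^2$. Evaluating this polynomial
at $0$ and at $1$ shows that
\begin{equation}
\label{roots}
\lambda_1\lambda_2=a_0^2,\qquad (\lambda_2-1)(1-\lambda_1)=\varepsilon^2,\qquad
0\le\lambda_1<1<\lambda_2 .
\end{equation}
Substituting $\varepsilon^2V_k=D_{k+1}-D_k$ in the second equation of \eqref{rec}
gives $D_{k+2}=(1+a_0^2+\varepsilon^2)D_{k+1}-a_0^2D_k$. If $\lambda,\mu$ are the
two roots \emph{in either order}, this says that
$D_{k+2}-\mu D_{k+1}=\lambda(D_{k+1}-\mu D_k)$. Therefore, with $0^0=1$,
\begin{equation}
\label{key}
D_{k+1}-\mu D_k=\lambda^k(D_1-\mu),\qquad k\ge0 .
\end{equation}

Both variance bounds use one integral. Regard $\lambda_2$ as a function of
$x=\varepsilon^2$, and put $m:=\max\{1,a_0^2\}$. The map
$x=z+a_0^2/z-1-a_0^2$ is an increasing bijection from $(m,\infty)$ onto
$(0,\infty)$, with inverse $z=\lambda_2$. So for $N\ge7$,
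\begin{equation}
\label{J}
J:=\int_0^\infty\lambda_2^{-\frac{N-2}{4}}\,dx
=\int_m^\infty z^{-\frac{N-2}{4}}\Big(1-\frac{a_0^2}{z^2}\Big)dz
=\frac{4\,m^{-\frac{N-6}{4}}}{N-6}-\frac{4a_0^2\,m^{-\frac{N+2}{4}}}{N+2}.
\end{equation}

\section{Bounds for stable AR(1) processes}
\label{sec:stable}

The following is Theorem~1 of \cite{GR}, stated for both tails.

\begin{theorem}
\label{thm:stable}
Let $|a_0|<1$ and let $\{y_t\}$ be stationary. If $\varepsilon>0$ and $N\ge2$,
then
\begin{equation}
\label{stabletail}
\PP\big(\pm(\hat a_N-a_0)>\varepsilon\big)\le
\left(\frac{1-a_0^2}{1-a_0^2+\varepsilon^2}\right)^{\frac14}
\lambda_2^{-\frac{N-2}{4}} .
\end{equation}
If $N\ge7$, then
\begin{equation}
\label{stablevar}
\var\{\hat a_N\}\le\frac{8}{N-6}-\frac{8a_0^2}{N+2}.
\end{equation}
\end{theorem}

\begin{proof}
By \eqref{roots} we have $\lambda_1=a_0^2/\lambda_2\le a_0^2$, and hence
\[
\lambda_2=1+\frac{\varepsilon^2}{1-\lambda_1}
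\le1+\frac{\varepsilon^2}{1-a_0^2}=D_1 .
\]
Identity \eqref{key} with $\mu=\lambda_2$ now gives $D_{k+1}\ge\lambda_2D_k$ for
all $k$. Thus $D_{N-1}\ge D_1\lambda_2^{N-2}$, and Proposition~\ref{prop:main}
yields \eqref{stabletail}. The first factor in \eqref{stabletail} is at most one,
so \eqref{vardef} gives $\var\{\hat a_N\}\le2J$. By \eqref{J} with $m=1$, this is
\eqref{stablevar}.
\end{proof}

\section{Bounds for unstable AR(1) processes}
\label{sec:unstable}

The next result contains Theorem~2 of \cite{GR}, in which the first term in the
brackets of \eqref{unstablevar} is twice as large.

\begin{theorem}
\label{thm:unstable}
Let $|a_0|>1$ and $y_0=0$. If $\varepsilon>0$ and $N\ge2$, then
\begin{equation}
\label{unstabletail}
\PP\big(\pm(\hat a_N-a_0)>\varepsilon\big)\le
\left(\frac{\lambda_2-\lambda_1}
{(\lambda_2-1)\lambda_1^N-(\lambda_1-1)\lambda_2^N}\right)^{\frac14}.
\end{equation}
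If $N\ge7$, then
\begin{equation}
\label{unstablevar}
\var\{\hat a_N\}\le|a_0|^{-\frac{2N}{5}}
\left[\frac{a_0^4(N+5)}{N}
+8\sqrt[4]{\frac{N}{N+5}}\left(\frac{a_0^2}{N-6}-\frac{1}{N+2}\right)\right].
\end{equation}
\end{theorem}

\begin{proof}
Here $D_1=1+\varepsilon^2=\lambda+\mu-\lambda\mu$, so \eqref{key} gives
$D_N-\mu D_{N-1}=(1-\mu)\lambda^N$. Subtracting the two versions of this identity,
we get
\[
(\lambda_2-\lambda_1)D_{N-1}
=(1-\lambda_1)\lambda_2^N-(1-\lambda_2)\lambda_1^N ,
\]
and Proposition~\ref{prop:main} yields \eqref{unstabletail}.

Next, \eqref{key} with $\mu=\lambda_1\in[0,1)$ gives
\begin{equation}
\label{lower}
D_{N-1}\ge\lambda_2^{N-2}(1+\varepsilon^2-\lambda_1)
\ge\varepsilon^2\lambda_2^{N-2}.
\end{equation}
Let $\xi>0$ be arbitrary. The integrand in \eqref{vardef} is at most $1$ for
$x\le\xi$. By \eqref{lower} and Proposition~\ref{prop:main}, it is at most
$2\xi^{-1/4}\lambda_2^{-(N-2)/4}$ for $x>\xi$. So, by \eqref{J} with $m=a_0^2$,
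\[
\var\{\hat a_N\}\le\xi+2\xi^{-\frac14}J
=\xi+8\,\xi^{-\frac14}|a_0|^{1-\frac N2}
\left(\frac{a_0^2}{N-6}-\frac{1}{N+2}\right).
\]
For $\xi=|a_0|^{4-2N/5}(N+5)/N$, the right side is that of \eqref{unstablevar}.
\end{proof}

\section{Conservatism of the unstable variance bound}
\label{sec:tight}

Both theorems are now proved. In \cite{GR} their conservatism is examined by
simulation. For the unstable variance, the exact exponential rate can be found by
using H\"older's inequality in place of Cauchy--Schwarz, as in \cite{BT}.

\begin{proposition}
\label{prop:rate}
If $|a_0|>1$, $y_0=0$ and $N\ge6$, then
\[
\frac{(a_0^2-1)^2}{256\,N^2}\,|a_0|^{-N-1}
\le\var\{\hat a_N\}\le4N|a_0|^{4-N}.
\]
\end{proposition}

The proof is in the supplementary material. The rate is the one suggested by
earlier work: the exponent $\log|a_0|$ already appears in the tail bounds of
\cite[Theorem~2]{TK}.

\section{Conclusions}
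\label{sec:conclusions}

The four bounds of Gonz\'alez and Rojas follow from the recursion \eqref{rec},
which tracks the mass and the variance of a single Gaussian density. The stable
and unstable regimes share this recursion and differ in its initial value $v$.
Since Proposition~\ref{prop:main} and identity \eqref{key} hold for all real $a_0$
and all $v>0$, they also cover the unit roots $a_0=\pm1$ and stable processes
started at rest, neither of which is treated in \cite{GR}.

\begin{thebibliography}{9}

\bibitem{GR}
R.~A. Gonz\'alez and C.~R. Rojas, ``Finite sample deviation and variance bounds
for first order autoregressive processes,'' in \emph{Proc. IEEE ICASSP}, 2020;
arXiv:1910.08390.

\bibitem{dlP}
V.~H. de la Pe\~na, ``A general class of exponential inequalities for martingales
and ratios,'' \emph{Ann. Probab.}, vol.~27, no.~1, pp.~537--564, 1999.

\bibitem{BT}
B.~Bercu and A.~Touati, ``Exponential inequalities for self-normalized martingales
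with applications,'' \emph{Ann. Appl. Probab.}, vol.~18, no.~5, pp.~1848--1869,
2008.

\bibitem{White}
J.~S. White, ``The limiting distribution of the serial correlation coefficient in
the explosive case,'' \emph{Ann. Math. Statist.}, vol.~29, pp.~1188--1197, 1958.

\bibitem{KLV}
M.~L. Kleptsyna, A.~Le Breton, and M.~Viot, ``New formulas concerning Laplace
transforms of quadratic forms for general Gaussian sequences,'' \emph{J. Appl.
Math. Stoch. Anal.}, vol.~15, no.~4, pp.~309--325, 2002.

\bibitem{KLY}
M.~Kleptsyna, A.~Le Breton, and B.~Ycart, ``Exponential transform of quadratic
functional and multiplicative ergodicity of a Gauss-Markov process,''
arXiv:1312.5661, 2013.

\bibitem{TK}
P.~Tian and V.~Kostina, ``Nonstationary Gauss-Markov processes: Parameter
estimation and dispersion,'' arXiv:1907.00304, 2019.

\bibitem{Rantzer}
A.~Rantzer, ``Concentration bounds for single parameter adaptive control,'' in
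\emph{Proc. American Control Conference}, 2018, pp.~1862--1866.

\bibitem{LP}
A.~Le Breton and D.~T. Pham, ``On the bias of the least squares estimator for the
first order autoregressive process,'' \emph{Ann. Inst. Statist. Math.}, vol.~41,
pp.~555--563, 1989.

\end{thebibliography}

\section{Supplementary material}

Nothing in this section is used for Theorems~\ref{thm:stable}
and~\ref{thm:unstable}.

\begin{proof}[Proof of Proposition~\ref{prop:rate}]
Put $n:=N-1\ge5$, and write $D(x)$ for the value of $D_n$ when $\varepsilon^2=x$.

\emph{Upper bound.} With $L$ and $W_n$ as in the proof of
Proposition~\ref{prop:main}, H\"older's inequality gives
\[
\PP\big(\pm(\hat a_N-a_0)>\varepsilon\big)\le\E\big[(LW_n)^{\frac1n}\big]
\le\Big(\E\big[W_n^{\frac1{n-1}}\big]\Big)^{\frac{n-1}{n}}
=D\Big(\frac{\varepsilon^2}{n-1}\Big)^{-\frac{n-1}{2n}}.
\]
Since $\lambda_2=1+a_0^2+\varepsilon^2-\lambda_1>a_0^2+\varepsilon^2$, inequality
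\eqref{lower} shows that for $s>0$,
\[
D(a_0^2s)\ge a_0^{2n}s(1+s)^{n-1}\ge a_0^{2n}\max\{s,s^n\}.
\]
Substituting $x=(n-1)a_0^2s$ in \eqref{vardef}, we obtain
\[
\var\{\hat a_N\}\le2(n-1)|a_0|^{3-n}
\left(\int_0^1s^{-\frac12}\,ds+\int_1^\infty s^{-\frac{n-1}{2}}\,ds\right)
=4\Big(n+\frac{2}{n-3}\Big)|a_0|^{3-n}\le4N|a_0|^{4-N}.
\]

\emph{Lower bound.} Given $y_1,\dots,y_n$, the error $M/S$ has conditional
variance $y_n^2/S^2$. Hence $\var\{\hat a_N\}\ge\E[y_n^2/S^2]$. Let $\mathbb Q$ be
the law of $(y_1,\dots,y_n)$ under the stable dynamics $y_t=(y_{t-1}+e_t)/a_0$,
$y_0=0$. The telescoping identity
\[
\sum_{t=1}^n(a_0y_t-y_{t-1})^2-\sum_{t=1}^n(y_t-a_0y_{t-1})^2
=(a_0^2-1)y_n^2\ge0
\]
shows that the true density of $(y_1,\dots,y_n)$ is at least $|a_0|^{-n}$ times
the density of $\mathbb Q$.

Under $\mathbb Q$, each $y_t$ is a centered Gaussian whose variance lies between
$a_0^{-2}$ and $(a_0^2-1)^{-1}$. So $y_n^2\ge1/(4a_0^2)$ with probability at least
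$1/2$. By Markov's inequality, $S\le4n/(a_0^2-1)$ with probability at least $3/4$.
Both events hold with $\mathbb Q$-probability at least $1/4$, and therefore
\[
\E\Big[\frac{y_n^2}{S^2}\Big]
\ge\frac{|a_0|^{-n}}{4}\cdot\frac{(a_0^2-1)^2}{64\,a_0^2\,n^2}
\ge\frac{(a_0^2-1)^2}{256\,N^2}\,|a_0|^{-N-1}. \qedhere
\]
\end{proof}

\end{document}
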